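# Lower bounds for local optimization by variable projection in mosaic Hankel low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimization of the variable projection cost function is considered for $(r+1)\times n$ matrices formed by a row of Hankel blocks, in the unweighted 2-norm and for rank $r\ge2$. If two or more blocks are allowed and $n\ge4r$, the worst-case number of times that a descent path must cross a given hyperplane to reach a local minimizer is between $\lfloor n/4r\rfloor^{r-1}$ and $2(17n/r)^{r-1}$. For one Hankel block it is at least $\lfloor n/2r\rfloor^{\lfloor r/2\rfloor}$. If $r$ is part of the input, finding any approximate local minimizer, with a tolerance given in binary, is PLS-complete, already for one Hankel block followed by unstructured columns.

## 1. Introduction

A *striped Hankel structure* maps $N$ real time series to the matrix

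$$
\mathscr S(p)=\begin{bmatrix}\mathscr H_{m,n_1}(p^{(1)})&\cdots&\mathscr H_{m,n_N}(p^{(N)})\end{bmatrix}\in\mathbb R^{m\times n},
$$

where $n=n_1+\dots+n_N$ and $\mathscr H_{m,n_l}(p)=[p_{j+t}]_{0\le j<m,\,0\le t<n_l}$. It is the mosaic Hankel structure with one block row. A block with $n_l=1$ is an unstructured column.

**Problem 1 (Structured low-rank approximation).** Given $\mathscr S$, data $p$ and $r=m-1$, minimize $\|p-\widehat p\|_2$ subject to $\operatorname{rank}\mathscr S(\widehat p)\le r$.

For $N=1$ this is the classical problem of fitting a time series by a solution of a linear recurrence of order $r$. For $N>1$, several series share one recurrence.

### 1.1. Variable projection and local optimization

Variable projection [2] replaces Problem 1 by the minimization, over nonzero row vectors $R\in\mathbb R^{1\times m}$, of

$$
f(R):=\min\{\|p-\widehat p\|_2^2:\ R\,\mathscr S(\widehat p)=0\}.
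$$

Usevich and Markovsky [1] showed that, for mosaic Hankel structures, $f$, its gradient and an approximation of its Hessian can be evaluated in $O(m^2n)$ operations. Without weights, $O(mn)$ operations suffice for $f$ and the gradient. Their algorithms solve systems with a matrix $\Gamma(R)$, whose conditioning governs the accuracy. Later work, such as [3], improved the stability and the cost of an iteration. These results do not bound the work needed to reach a local minimizer, which is the subject of the present paper.

The known negative results concern global optimization. Weighted low-rank approximation is NP-hard [4]. For Hankel matrices, the number of complex stationary points grows polynomially in $n$ and exponentially in $r$ [5]; see also the survey [6]. Neither fact excludes a fast local method.

Lower bounds for local optimization are known for functions designed for that purpose. Nesterov introduced a valley built from Chebyshev polynomials (see [7]), and Jarre [8] proved that piecewise linear descent in such a valley needs exponentially many segments. D'Acunto and Kurdyka [9] gave bounds of Bézout type for gradient trajectories of polynomials. Finding second-order stationary points of general smooth functions is PLS-complete [10], and related questions for quartic polynomials are NP-hard [11].

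We use Nesterov's valley and the hardness of local Max-Cut [12]. The difficulty is to reproduce them in $f$, which has few free parameters and no weights. To our knowledge, no such lower bounds were known for Problem 1.

### 1.2. Main results and composition of the paper

A *descent path* is a continuous path $R(t)\ne0$ along which $f$ does not increase. Fix data, a starting point $R^0$ and a nonzero linear form $\ell$. Consider the least number of sign changes of $\ell(R(t))$ over all descent paths from $R^0$ to a local minimizer. Let $L_N(r,n)$ be the largest value of this number over all data, $R^0$, $\ell$, and structures with $n$ columns and at most $N$ blocks.

For $r\ge2$ and $n\ge4r$ we prove (Theorem 1) that

$$
\Big\lfloor\frac n{4r}\Big\rfloor^{r-1}\le L_N(r,n)\le2\Big(\frac{17n}{r}\Big)^{r-1}\quad(N\ge2),
\qquad
L_1(r,n)\ge\Big\lfloor\frac n{2r}\Big\rfloor^{\lfloor r/2\rfloor}.
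$$

A line segment contributes at most one sign change. Hence, for two series and fixed $m$, a line search method whose segments do not rise above the initial cost needs $\Omega(n^{m-2})$ iterations in the worst case, whatever search directions it uses. For one series of length $5r$, it needs $2^{\lfloor r/2\rfloor}$ iterations in the worst case.

The second result applies to all algorithms. If $m$ is part of the input, finding an approximate local minimizer of $f$, with a tolerance given in binary, is PLS-complete (Theorem 2). This holds for one Hankel block followed by unstructured columns. It also holds for the structure $\Phi\mathscr H$ of [1] with a single series.

Section 2 recalls the form of $f$. Section 3 treats descent paths, and Section 4 treats computational complexity. Section 5 discusses the scope of the results. The longer proofs are in Appendix A.

### 1.3. Notation

We identify a vector $(a_0,a_1,\dots)$ with the polynomial $a(z)=\sum a_jz^j$. The norm $\|\cdot\|$ is Euclidean, and $\kappa_2$ is the spectral condition number. The Chebyshev polynomial $T_K$ is defined by $T_K(\cos\varphi)=\cos K\varphi$.

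The symbol $\rightrightarrows$ denotes convergence of functions, together with their first and second derivatives, uniformly on compact sets. A term "const" does not depend on $R$, but may depend on the parameters of a construction.

## 2. Basic properties of the cost function

Consider one block with $n$ columns, and write $f_p$ for the cost function with data $p\in\mathbb R^{n+r}$. Let $G(R)$ be the $n\times(n+r)$ matrix with rows $z^tR(z)$, $0\le t<n$. Let $\Pi=\Pi(R)$ be the orthogonal projector onto $\ker G(R)$. Then [1, Section 3]

$$
f_p(R)=s^\top\Gamma^{-1}s=\|p\|^2-\|\Pi p\|^2,\qquad s=G(R)p,\quad\Gamma=G(R)G(R)^\top. \tag{$f$}
$$

For several blocks, $\Gamma$ is block diagonal and the cost functions add [1, Lemma 1]. If $\Phi$ has full row rank, the cost function of $\Phi\mathscr S$ is $x\mapsto f(x\Phi)$ [1, Lemma 3].

The function $f$ is invariant under scaling of $R$, and $\Gamma(z^r)=I$. If $R$ has $r$ distinct real roots $\lambda_i$, then $\ker G(R)$ has the basis $v(\lambda_i)$, where $v(\lambda)=(\lambda^t)_{0\le t<n+r}$. Note that $\langle v(\lambda),p\rangle=p(\lambda)$.

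**Lemma 1.** $\Gamma(R)\succeq4^{-(m+n)}\|R\|^2I$. In particular, $f$ is a smooth rational function on $R\neq0$.

*Proof.* For one block, $b^\top\Gamma b=\|R(z)b(z)\|^2$. The Mahler measure $M$ is multiplicative and satisfies $2^{-\deg a}\|a\|\le M(a)\le\|a\|$ [13]. Hence $\|R(z)b(z)\|\ge2^{-(m+n)}\|R\|\|b\|$. ∎

The next lemma prescribes a polynomial near $r$ points.

**Lemma 2.** Let $\mu_1,\dots,\mu_r$ be distinct real numbers, and let $W_1,\dots,W_r$ be polynomials of degree at most $D'\le D$. For $\delta>0$ there is a polynomial $e$ of degree less than $r(D+1)$ such that

$$
e(\mu_i+\delta y)=W_i(y)+\delta^{D+1-D'}q_i(\delta,y),
$$

where the $q_i$ are polynomials in both variables.

*Proof.* By Hermite interpolation, choose $e\equiv W_i((z-\mu_i)/\delta)$ modulo $(z-\mu_i)^{D+1}$ for all $i$. Then $\delta^{D'}\big(e(z)-W_i((z-\mu_i)/\delta)\big)$ is a polynomial in $(\delta,z)$ divisible by $(z-\mu_i)^{D+1}$. Substitute $z=\mu_i+\delta y$. ∎

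## 3. Descent paths

### 3.1. The model function

For $2\le k\le r$ and $K\ge1$, consider the following variant of Nesterov's function on $\mathbb R^r$:

$$
F(x)=\gamma(x_1-1)^2+\sum_{i=1}^{k-1}\big(x_{i+1}-T_K(x_i)\big)^2+\sum_{i>k}x_i^2. \tag{$F$}
$$

Put $J=K^{k-1}$ and $\mathcal D=\{F\le6\gamma\}$. On the compact set $\mathcal D$ we have $|x_1-1|\le\sqrt6$ and $|x_{i+1}-T_K(x_i)|\le\sqrt{6\gamma}$ for $i<k$. The $(k-1)$-fold composition of $T_K$ is $T_J$. By uniform continuity, we can therefore fix $\gamma>0$ so small that

$$
|x_k-T_J(x_1)|\le\tfrac12\quad\text{on }\mathcal D. \tag{tube}
$$

We say that a structure *realizes* $F$ if, for every tolerance, there are data, a linear form $\ell$, and a diffeomorphism $x\mapsto R(x)$ from a neighborhood of $\mathcal D$ onto an open set of monic polynomials of degree $r$, such that on $\mathcal D$:

1. $f(R(x))-\mathrm{const}-F(x)$ and its first two derivatives are within the tolerance;
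2. $\ell(R(x))$ has the sign of $x_k$;
3. $\kappa_2(\Gamma(R(x)))\le2$.

**Lemma 3.** Suppose that a structure realizes $F$. Then there are $R^0$, $\ell$ and a nonempty open set of data for which the connected component $\Omega$ of $R^0$ in $\{f\le f(R^0)\}$ has the following properties.

1. Up to scaling, $\Omega$ contains exactly one stationary point $R^*$. It is a nondegenerate local minimizer.
2. Along every path in $\Omega$ from $R^0$ to a sufficiently small neighborhood of $R^*$, the form $\ell$ changes sign at least $K^{k-1}$ times.
3. $\kappa_2(\Gamma)\le2$ on $\Omega$.

*Proof.* The expressions squared in $(F)$ form a global triangular coordinate system. Hence $F$ has a single stationary point $x^*$, with $x^*_1=\dots=x^*_k=1$, and its Hessian there is positive definite. Fix a closed ball in $\mathcal D$ around $x^*$ on which $\nabla^2F\succ0$, $x_k>0$ and $x_1>\cos(\pi/J)$. Let $x^0$ be the point with $x_1^0=-1$ at which all the other squares vanish, so that $F(x^0)=4\gamma$.

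Write $\psi(x)=f(R(x))-\mathrm{const}$. For a small tolerance:

- $\psi(x^0)<5\gamma$, and $\psi>5\gamma$ on $\partial\mathcal D$;
- $\nabla^2\psi\succ0$ in the ball;
- $\nabla\psi\ne0$ on the closure of the rest of $\mathcal D$.

These conditions persist under small changes of the data.

Take $R^0=R(x^0)$. The first condition confines $\Omega$ to the cone $\{cR(x):c>0,\ x\in\operatorname{int}\mathcal D\}$. A minimizer of $f$ over $\Omega$ is a stationary point. By the other two conditions, $\psi$ has no second stationary point in $\mathcal D$. This proves statements 1 and 3.

Along a path in $\mathcal D$ from $x^0$ to the ball, $x_1$ takes the values $\cos(j\pi/J)$ for $j=J,J-1,\dots,1$, in this order. By (tube), $x_k$ has the sign $(-1)^j$ at these times. It is positive at the end, so it changes sign at least $J$ times. ∎

### 3.2. Two Hankel blocks

When all roots of $R$ are small, one block can reproduce any linear functional of a polynomial remainder.

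**Lemma 4.** Let $g$ be a linear functional on polynomials of degree less than $r$, and let $\deg E<n+r$. There are data $p=p_\tau$ for $\mathscr H_{m,n}$ such that, as functions of a monic polynomial $\rho$ of degree $r$,

$$
f_p\big(\tau^r\rho(z/\tau)\big)-\mathrm{const}\rightrightarrows g(E\bmod\rho)\qquad(\tau\downarrow0).
$$

*Proof.* Put $R(z)=\tau^r\rho(z/\tau)$, $g_j=g(z^j)$ and

$$
p(z)=\tau^{1/2-r}\sum_{j<r}g_j\tau^jz^j-\tfrac12\tau^{r-1/2}E(z/\tau).
$$

Let $\tilde p=p\bmod R$ and $\tilde E=E\bmod\rho$. Then

$$
\tilde p_j=\tau^{1/2-r+j}g_j-\tfrac12\tau^{r-1/2-j}\tilde E_j,\qquad0\le j<r.
$$

Since $p-\tilde p$ lies in the row space of $G(R)$, we have $\Pi p=\Pi\tilde p$. By $(f)$,

$$
\begin{aligned}
f_p(R)&=\|p\|^2-\|\tilde p\|^2+f_{\tilde p}(R)\\
&=\mathrm{const}+g(\tilde E)-\tfrac14\sum_{j<r}\tau^{2r-1-2j}\tilde E_j^2+f_{\tilde p}(R).
\end{aligned}
$$

The sum is $\tau$ times a polynomial in $(\tau,\rho)$. Since $R_j=\tau^{r-j}\rho_j$, each entry of $G(R)\tilde p$ is $\tau^{1/2}$ times a polynomial in $(\tau,\rho)$. Also $\Gamma(R)\rightrightarrows I$. Hence the last two terms tend to zero. ∎

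Near a polynomial with distinct real roots, Lemma 2 turns $g(E\bmod\rho)$ into a sum of univariate functions of the roots, to leading order. With two blocks, the leading terms can be made to cancel. The next terms couple the roots through a Loewner matrix.

**Lemma 5.** Let $\mu_1,\dots,\mu_r$ be distinct real numbers, and let $t_1,\dots,t_r\ne0$. Let $V_i$ and $W_i$ be polynomials with $\deg V_i\le2K$ and $\deg W_i\le K$. Put $\rho=\prod_i(z-\mu_i-\delta y_i)$. There are functionals $g^{(1)},g^{(2)}$ and polynomials $E^{(1)}_\delta,E^{(2)}_\delta$ of degree less than $r(2K+1)$ such that, as $\delta\downarrow0$,

$$
\sum_{l=1}^2g^{(l)}(E_\delta^{(l)}\bmod\rho)\rightrightarrows
\sum_iV_i(y_i)+\sum_i\frac{W_i(y_i)}{t_i}\sum_{j\ne i}\frac{t_j-t_i}{\mu_j-\mu_i}\,y_j.
$$

*Proof.* See Appendix A. ∎

**Proposition 1.** If $N=2$ and $n_1,n_2\ge2rK$, the structure realizes $F$ with $k=r$.

*Proof.* In Lemma 5, take $\mu_i=\eta^{-4i}$, $t_i=\eta^i$ and $y_i=\eta^{-3i}x_i$, where $\eta>0$ is small. As $\eta\to0$, the coefficient of $x_j$ in the $i$-th inner sum is asymptotic to

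$$
-\eta^{\,i+j}\quad(j>i),\qquad-\eta^{\,4i-2j}\quad(j<i).
$$

For $i<r$, the coefficient $\beta_i$ of $x_{i+1}$ has order $\eta^{2i+1}$, and all the others are $O(\eta^{2i+2})$. Thus the inner sum, divided by $\beta_i$, tends to $x_{i+1}$.

Choose $W_i(y_i)=-2t_iT_K(x_i)/\beta_i$ for $i<r$, and $W_r=0$. The double sum in Lemma 5 then tends to $-2\sum_{i<r}x_{i+1}T_K(x_i)$. The remaining terms of $F$ are univariate polynomials of degree at most $2K$, and we take them as the $V_i$.

Now apply Lemma 4 to both blocks. Choosing $\eta$, then $\delta$, then $\tau$ small enough gives any required tolerance. The polynomial $R(x)$ has the distinct roots $\tau(\mu_i+\delta y_i)$, so $x\mapsto R(x)$ is a diffeomorphism near $\mathcal D$. The linear form $\ell(R)=-R(\tau\mu_r)$ has the sign of $x_r$. Finally, $\Gamma(R(x))\to I$ as $\tau\to0$. ∎

### 3.3. One Hankel block

With one block the cancellation is not available. Instead, we keep a quadratic term in the limit.

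Let $\bar R$ be monic of degree $r$. Let $h\in\ker G(\bar R)$ be the impulse response, defined by $h_0=\dots=h_{r-2}=0$ and $h_{r-1}=1$. For $\deg a<r$, put

$$
Q_{\bar R}(a)=(G(a)h)^\top\,\Gamma(\bar R)^{-1}\,G(a)h.
$$

This quadratic form depends continuously on $\bar R$. If $\bar R=z^r$ and $n\ge r$, it equals $\|a\|^2$.

**Lemma 6.** Let $\bar R$ have distinct real roots $\lambda_1,\dots,\lambda_r$. Let $V_i$ be polynomials of degree at most $D$, and let $n\ge rD$. There are data $p=p_\delta$ for $\mathscr H_{m,n}$ such that

$$
f_p(\bar R+\delta a)-\mathrm{const}\rightrightarrows Q_{\bar R}(a)+\sum_iV_i(a(\lambda_i))\qquad(\delta\downarrow0).
$$

*Proof.* See Appendix A. ∎

**Proposition 2.** If $N=1$ and $n\ge2rK$, the structure realizes $F$ with $k=\lfloor r/2\rfloor+1$.

*Proof.* Expanding the squares gives

$$
F=\sum_{j\ge k}x_j^2+\sum_{i<k}\big(U_i(x_i)-2x_{i+1}T_K(x_i)\big),\qquad\deg U_i\le2K.
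$$

Let $S$ be an antiderivative of $T_K$; its degree is $K+1\le2K$. As $\varepsilon\downarrow0$,

$$
F_\varepsilon:=\sum_{j\ge k}x_j^2+\sum_{i<k}\Big(U_i(x_i)+\tfrac2\varepsilon S(x_i)-\tfrac2\varepsilon S(x_i+\varepsilon x_{i+1})\Big)\rightrightarrows F.
$$

Fix a small $\varepsilon$. For $0<\eta<\varepsilon$, put

$$
a(z)=\sum_{j=1}^rd_jx_jz^{j-1},\qquad d_j=\eta^{(k-j)^2}\ \ (j\le k),\qquad d_j=1\ \ (j>k).
$$

Let $\bar R$ have the distinct roots $\alpha_i=\eta^{2(k-i)}$ and $\beta_i=\varepsilon\eta^{2(k-i)-1}$ for $1\le i<k$, and also the root $0$ if $r$ is odd. For $j\le k$,

$$
\frac{d_j}{d_i}\alpha_i^{\,j-i}=\eta^{(j-i)^2},\qquad
\frac{d_j}{d_i}\beta_i^{\,j-i}=\varepsilon^{j-i}\eta^{(j-i)(j-i-1)}.
$$

For $j>k$, these quantities equal their values at $j=k$ multiplied by $\alpha_i^{j-k}$ and $\beta_i^{j-k}$, respectively. Moreover, $\bar R\to z^r$ as $\eta\to0$. Consequently,

$$
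\frac{a(\alpha_i)}{d_i\alpha_i^{i-1}}\to x_i,\qquad
\frac{a(\beta_i)}{d_i\beta_i^{i-1}}\to x_i+\varepsilon x_{i+1},\qquad
Q_{\bar R}(a)\to\sum_{j\ge k}x_j^2.
$$

In Lemma 6, attach $U_i+\frac2\varepsilon S$ to $\alpha_i$ and $-\frac2\varepsilon S$ to $\beta_i$, with their arguments divided by the denominators above. Attach the zero polynomial to the root $0$. The limit function in that lemma then tends to $F_\varepsilon$ as $\eta\to0$.

Choose $\eta$ and then $\delta$ small, and set $R(x)=\bar R+\delta a$. The linear form $\ell(R)=R_{k-1}-\bar R_{k-1}R_r$ takes the value $\delta x_k$ at $R(x)$. Since $R(x)$ is close to $z^r$, the matrix $\Gamma(R(x))$ is close to $I$. ∎

### 3.4. The main theorem

The constructions are complemented by an upper bound that holds for all data.

**Proposition 3.** Let $r\ge2$. For every striped Hankel structure, all data, every $R^0$ and every $\ell\ne0$, some descent path from $R^0$ to a local minimizer has at most

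$$
2\cdot4^{r-1}\binom{n+2r}{r-1}
$$

sign changes of $\ell$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let $r\ge2$ and $n\ge4r$.

1. For every $N$, $\ L_N(r,n)\le2(17n/r)^{r-1}$.
2. For $N\ge2$, $\ L_N(r,n)\ge\lfloor n/4r\rfloor^{r-1}$.
3. $L_1(r,n)\ge\lfloor n/2r\rfloor^{\lfloor r/2\rfloor}$.

The lower bounds hold on nonempty open sets of data. They apply to every path from $R^0$ to a stationary point on which $f\le f(R^0)$, monotone or not. In the examples, $\kappa_2(\Gamma)\le2$ along all such paths.

*Proof.* Since $r^{r-1}/(r-1)!\le e^{r-1}$ and $n+2r\le3n/2$, the bound in Proposition 3 is at most $2(6en/r)^{r-1}$. This gives statement 1.

For statement 2, split the columns as evenly as possible between two blocks, and apply Proposition 1 and Lemma 3 with $K=\lfloor n/4r\rfloor$. For statement 3, apply Proposition 2 and Lemma 3 with $K=\lfloor n/2r\rfloor$. ∎

**Corollary 1.** Suppose that each iteration of a method follows an arc on which $f\le f(R^0)$. Suppose also that each arc is, up to a positive scalar factor, a polynomial curve of degree at most $D$. On the examples of Theorem 1, reaching a sufficiently small neighborhood of the stationary point takes at least $\lfloor n/4r\rfloor^{r-1}/D$ iterations for two series, and at least $\lfloor n/2r\rfloor^{\lfloor r/2\rfloor}/D$ iterations for one series.

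*Proof.* Charge each sign change to the first zero of $\ell(R(t))$ that follows the earlier of its two nonzero values. On some arc, this is a zero of a nonzero polynomial of degree at most $D$. Each arc is therefore charged at most $D$ times. ∎

**Note 1.** Line searches in affine charts and geodesic searches on the Grassmann manifold correspond to $D=1$. Line searches in the roots of $R$ correspond to $D=r$. The corollary places no restriction on how the arcs are chosen, so a better approximation of the Hessian cannot avoid it.

## 4. Computational complexity of local minimization

Let $f$ be smooth and invariant under scaling. We call $R\ne0$ a *$\theta$-minimizer* if

$$
\|R\|\,\|\nabla f(R)\|\le\theta,\qquad\|R\|^2\,\nabla^2f(R)\succeq-\theta I.
$$

Every local minimizer is a $0$-minimizer.

**Problem 2 (Local minimization).** Given a structure $\Phi\mathscr S$ with rational $\Phi$ of full row rank, rational data, and a rational $\theta\in(0,1]$ in binary, find a rational $\theta$-minimizer of the cost function.

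We call a quantity *exponentially bounded* if it is at most $2^{\operatorname{poly}(\text{input length})}$, with a polynomial that does not depend on the instance. By Lemma 1 and $(f)$, the derivatives of the cost function of order at most three are exponentially bounded on $\frac14\le\|R\|\le4$. Polynomially many correct bits of any normalized local minimizer therefore solve Problem 2.

The class PLS [14] consists of the search problems solvable by local improvement, where the cost and an improving step are computable in polynomial time. We use the following PLS-complete problem [12].

*Local Max-Cut.* Given nonnegative integers $c_{ij}=c_{ji}$ with $c_{ii}=0$, find $\sigma\in\{\pm1\}^\nu$ such that $\sigma_i\sum_jc_{ij}\sigma_j\le0$ for all $i$.

### 4.1. Quartic forms as cost functions

The constructions of Section 3 control $f$ near one point. The next one controls it on the whole space.

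**Proposition 4.** Let $P$ be a quartic form in $x\in\mathbb R^{1\times k}$ with rational coefficients, and let $\varepsilon>0$ be rational. In polynomial time one can construct a structure $\Phi\mathscr H_{m,n}$, with $n=O(k^3)$ and $m=4nk$, and data with entries in $\{0,1\}$, such that

$$
f_p(x\Phi)=1+\varepsilon\frac{P(x)}{\|x\|^4}+\varepsilon^2\mathcal E_\varepsilon(x).
$$

There is a number $B_0\ge1$, exponentially bounded in terms of $k$ and the size of $P$, such that for $\varepsilon\le1/B_0$:

1. the first two derivatives of $\mathcal E_\varepsilon$ have norm at most $B_0$ on the unit sphere;
2. the singular values of $\Phi$ lie in $[1,2]$;
3. $\kappa_2(\Gamma(x\Phi))\le3/2$ for all $x\ne0$.

*Proof.* Write $P=\sum_{a,b,i=1}^kx_ax_bx_i\,\omega_{abi}(x)$ with linear forms $\omega_{abi}$. Put $t_a=a+5ka^2$ for $1\le a\le2k$, and $n=t_{2k}+1$. The sum $t_a+t_b$ determines $a+b$ and $a^2+b^2$, hence $\{a,b\}$. Thus the positive differences of the $t_a$ are distinct.

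Define $\Phi$ and $p$ by

$$
\begin{aligned}
(x\Phi)(z)&=\sum_{i=1}^kx_iz^{2n(i-1)}+\sum_{i=1}^kz^{2n(k+i-1)}\Big(x_i-2\varepsilon\sum_{a,b=1}^k\omega_{abi}(x)\,z^{t_{k+b}-t_a}\Big),\\
p(z)&=\sum_{i=1}^kz^{2n(i-1)}\big(z^{t_i}+z^{t_{k+i}}\big).
\end{aligned}
$$

Only the first sum in $x\Phi$ contributes to $s=G(x\Phi)p$. Hence $s_{t_i}=s_{t_{k+i}}=x_i$, and the other entries of $s$ vanish.

The entries of $\Gamma$ are the autocorrelations of $x\Phi$ at lags smaller than $n$. The $2k$ groups of coefficients of $x\Phi$ are more than $n$ positions apart, so different groups do not interact. Therefore

$$
\Gamma=2\|x\|^2I+\varepsilon\Gamma_1(x)+\varepsilon^2\Gamma_2(x).
$$

Here $\Gamma_1$ is symmetric Toeplitz. Its entry at lag $t_{k+b}-t_a$ is $-2\sum_ix_i\omega_{abi}(x)$, and its other entries are zero. Since the differences are distinct, $s^\top\Gamma_1s=-4P(x)$. Thus

$$
s^\top\Gamma^{-1}s=\frac{\|s\|^2}{2\|x\|^2}-\varepsilon\frac{s^\top\Gamma_1s}{4\|x\|^4}+O(\varepsilon^2)=1+\varepsilon\frac{P(x)}{\|x\|^4}+O(\varepsilon^2).
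$$

The coefficients of $\Gamma_1$ and $\Gamma_2$ are exponentially bounded. For a suitable $B_0$, all $\varepsilon\le1/B_0$ and $\|x\|=1$, we therefore have $\|\Gamma-2I\|\le\frac25$. This gives statement 3. It also gives statement 2, because the diagonal entries of $\Gamma$ equal $\|x\Phi\|^2$.

In this range, the derivatives of $s^\top\Gamma^{-1}s$ in $(\varepsilon,x)$ of order at most four are exponentially bounded. After increasing $B_0$, Taylor's formula in $\varepsilon$ gives statement 1. ∎

### 4.2. Elimination of $\Phi$

Let $U$ be the row space of $\Phi$, and write $R=u+w$ with $u\in U$ and $w\perp U$. An unstructured column $b$ adds $(Rb)^2/\|R\|^2$ to the cost function. Hence the $m$ columns of $\Lambda$ times the orthogonal projector onto $U^\perp$ add $\Lambda^2\|w\|^2/\|R\|^2$. For large $\Lambda$, this penalty leaves no approximate local minimizers away from $U$.

**Lemma 7.** Let $g$ be invariant under scaling, with derivatives of orders one to three bounded by $B\ge1$ on $\frac12\le\|R\|\le2$. Let $\theta\le1$ and $\Lambda^2\ge8B$. If a unit vector $R$ is a $\theta$-minimizer of $g+\Lambda^2\|w\|^2/\|R\|^2$, then $\|w\|\le2B/\Lambda^2$, and $u$ is a $(\theta+26B^2/\Lambda^2)$-minimizer of $g|_U$.

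*Proof.* See Appendix A. ∎

### 4.3. PLS-completeness

The remaining ingredient is a penalty relaxation of Max-Cut of a familiar type.

**Lemma 8.** From an instance of local Max-Cut one can construct, in polynomial time, a rational quartic form $P$ and a positive integer $A$ with the following property. From any rational $(1/A)$-minimizer of $P(x)/\|x\|^4$, a solution of the instance can be computed in polynomial time.

*Proof.* See Appendix A. ∎

**Theorem 2.** Problem 2 is PLS-complete. It is PLS-hard for each of the following classes of instances:

1. the structure is $\Phi\mathscr H_{m,n}$, the data have entries in $\{0,1\}$, and $\kappa_2(\Gamma)\le2$ everywhere;
2. $\Phi=I$, the structure is one Hankel block followed by $m$ unstructured columns, and $\kappa_2(\Gamma)\le2$ at every $\theta$-minimizer.

*Proof.* Take $P$ and $A$ from Lemma 8. Apply Proposition 4 with $\varepsilon=1/(2AB_0)$, and put $\theta_1=\varepsilon/(2A)$. A $\theta_1$-minimizer of $f_p(x\Phi)$ is a $(\theta_1/\varepsilon+\varepsilon B_0)$-minimizer of $P/\|x\|^4$. This tolerance equals $1/A$, which proves hardness for the first class.

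For the second class, apply Lemma 7 with $g=f_p$, $\theta=\theta_1/8$ and an exponentially bounded integer $\Lambda$ such that $\Lambda^2\ge26B^2/\theta$. If $R$ is a $\theta$-minimizer, its projection $u=x\Phi$ is a $2\theta$-minimizer of $g|_U$. The singular values of $\Phi$ lie in $[1,2]$, so $x$ is an $8\theta$-minimizer of $f_p(x\Phi)$. The vector $x$ is obtained from $R$ by rational linear algebra, and the first part applies.

The matrix $\Gamma$ of this second structure is $\operatorname{blkdiag}(G(R)G(R)^\top,\|R\|^2I_m)$. Its condition number is at most $3/2$ on $U$. After a further polynomial increase of $\Lambda$, the bound on $\|w\|$ makes it at most $2$ at every $\theta$-minimizer.

For membership in PLS, let $B\ge1$ bound the first three derivatives of the cost function on $\frac14\le\|R\|\le4$. The feasible points are the points of a grid with $\frac12\le\|R\|\le2$. Suppose that such a point is not a $\theta$-minimizer. Then either $\|\nabla f\|>\theta/2$, or symmetric Gaussian elimination finds a rational direction with curvature below $-\theta/4$.

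By Taylor's formula, a step of length proportional to $\theta/B$, along $-\nabla f$ or along this direction with a suitable sign, lowers $f$ by at least $c\,\theta^3/B^2$. Here $c>0$ is an absolute constant. Rescale the new point and round it to the grid. For a suitable mesh of polynomial bit length, rounding loses at most half of the decrease. The integer cost $\lfloor2B^2f/(c\,\theta^3)\rfloor$ then decreases. ∎

## 5. Conditioning of $\Gamma$ and scope of the bounds

Invertibility and conditioning of $\Gamma$ are the limitations of variable projection examined in [1, Section 6]. They play no part in the lower bounds above. In Theorem 1, $\Gamma$ is well conditioned on the whole region accessible by descent. In the first class of Theorem 2, it is well conditioned everywhere.

The bounds are worst-case statements. In Theorem 1 the starting point is chosen together with the data, and no bound on the dynamic range of the data is claimed. The upper bound counts crossings of a given hyperplane; it does not bound the number of iterations of any method.

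Corollary 1 does not cover steps that pass through points with $f>f(R^0)$, which a Levenberg–Marquardt step may do. Theorem 2 covers all algorithms, but it needs growing $m$ and an exponentially small tolerance.

## 6. Conclusions

The linear cost per iteration obtained in [1] does not extend to a linear total cost for methods that follow descent paths. For two unweighted series and $n\ge4r$, the worst-case number of hyperplane crossings is $(\Theta(n/r))^{r-1}$, with constants independent of $n$ and $r$. Unless all problems in PLS are solvable in polynomial time, no algorithm computes a local minimizer for general mosaic Hankel structures in time polynomial in the input length and the number of required digits.

Two questions remain open for a single Hankel block without $\Phi$. For fixed $r$, the exponent of $n$ in $L_1(r,n)$ is only known to lie between $\lfloor r/2\rfloor$ and $r-1$. It is also not known whether Problem 2 is PLS-hard in this case.

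## Appendix A. Proofs

**Proof of Lemma 5.** Let $\bar\rho=\prod_i(z-\mu_i)$, and define

$$
c_j^{(1)}=\frac1{\bar\rho'(\mu_j)},\qquad c_j^{(2)}=\frac{t_j}{\bar\rho'(\mu_j)},\qquad g^{(l)}(a)=\sum_jc_j^{(l)}a(\mu_j).
$$

Let $\mathcal L_i^\delta$ be the Lagrange basis for the nodes $\mu_i+\delta y_i$, and put $\mathcal L_i=\mathcal L_i^0$. Then

$$
E\bmod\rho=\sum_iE(\mu_i+\delta y_i)\,\mathcal L_i^\delta.
$$

Expanding $\mathcal L_i^\delta(\mu_j)$ around the node $\mu_j+\delta y_j$ gives

$$
g^{(l)}(\mathcal L_i^\delta)=c_i^{(l)}-\delta\sum_jc_j^{(l)}\mathcal L_i'(\mu_j)\,y_j+O(\delta^2).
$$

Apply Lemma 2 with $D=2K$, separately to multiples of the $W_i$ (with $D'=K$) and of the $V_i$ (with $D'=2K$). Since $K+1\ge2$, this gives polynomials with

$$
\begin{aligned}
c_i^{(1)}E_\delta^{(1)}(\mu_i+\delta y)&=\delta^{-1}W_i(y)+V_i(y)+O(\delta),\\
c_i^{(2)}E_\delta^{(2)}(\mu_i+\delta y)&=-\delta^{-1}W_i(y)+O(\delta).
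\end{aligned}
$$

All remainders are analytic in $(\delta,y)$ near $\delta=0$, so the estimates also hold for derivatives in $y$.

In the sum over $l$, the terms of order $\delta^{-1}$ cancel. The limit is

$$
\sum_iV_i(y_i)+\sum_iW_i(y_i)\sum_j\mathcal L_i'(\mu_j)\Big(\frac{c_j^{(2)}}{c_i^{(2)}}-\frac{c_j^{(1)}}{c_i^{(1)}}\Big)y_j.
$$

The term $j=i$ vanishes. For $j\ne i$, substitute

$$
\mathcal L_i'(\mu_j)=\frac{\bar\rho'(\mu_j)}{\bar\rho'(\mu_i)(\mu_j-\mu_i)}
$$

to obtain the stated expression. ∎

**Proof of Lemma 6.** Put $c_i=1/\bar R'(\lambda_i)$, so that $h=\sum_ic_iv(\lambda_i)$. Define $W_i$ by $-2c_iW_i(-c_i\xi)=V_i(\xi)$. Let $e$ be given by Lemma 2 for the nodes $\lambda_i$, with $D'=D$. Its degree is less than $r(D+1)\le n+r$.

Take $p=\delta^{-1}h+\delta e$ and $R=\bar R+\delta a$. By $(f)$,

$$
f_p(R)=\mathrm{const}+\delta^{-2}f_h(R)-2\langle\Pi h,e\rangle-\delta^2\|\Pi e\|^2.
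$$

Since $G(R)h=\delta G(a)h$, we have $\delta^{-2}f_h(R)\rightrightarrows Q_{\bar R}(a)$.

The roots of $R$ are $\lambda_i(R)=\lambda_i+\delta y_i(\delta,a)$, where $y_i$ is analytic and $y_i(0,a)=-c_ia(\lambda_i)$. By Lemma 2,

$$
u_i:=e(\lambda_i(R))\rightrightarrows W_i(-c_ia(\lambda_i)).
$$

Write $\Pi h=\sum_ic_i(R)v(\lambda_i(R))$. The coefficients are analytic near $\bar R$, and $c_i(\bar R)=c_i$. Hence

$$
-2\langle\Pi h,e\rangle=-2\sum_ic_i(R)u_i\rightrightarrows\sum_iV_i(a(\lambda_i)).
$$

Finally, $\|\Pi e\|^2=u^\top M^{-1}u$, where $M$ is the Gram matrix of the vectors $v(\lambda_i(R))$. This matrix has an invertible limit, so $\delta^2\|\Pi e\|^2\rightrightarrows0$. ∎

**Proof of Proposition 3.** We may work on the unit sphere $\Sigma$. Put $Z=\Sigma\cap\ker\ell$. For $X=\Sigma$ or $X=Z$, call a connected component $C$ of a level set $\{R\in X:f(R)=c\}$ a *floor* of $X$ if $f>c$ at all other points of some neighborhood of $C$ in $X$. Points of floors of $\Sigma$ are local minimizers.

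*Step 1: from every point of $X$, some descent path in $X$ leads to a floor.*

A continuous semialgebraic function on a compact semialgebraic set can be triangulated: after a homeomorphism, the set is a finite simplicial complex and the function is affine on each simplex [15, Chapter 4].

Among the vertices reachable by a descent path, choose one with the least value $c$. Let $C$ be its component in $\{f=c\}$. No simplex that meets $C$ has a lower vertex, since that vertex would be reachable. Thus $f\ge c$ near $C$. The level set has finitely many components, so $C$ is a floor.

If the starting point is not in a floor, then $c$ is strictly smaller than the starting value. Indeed, otherwise the whole path would lie in $C$.

*Step 2: $Z$ has at most $2\cdot4^{r-1}\binom{n+2r}{r-1}$ floors.*

Take finitely many floors. Choose disjoint compact neighborhoods of them such that, on the boundary of each, $f$ exceeds its value on the floor. Any sufficiently small perturbation of $f$ has a local minimizer inside each neighborhood.

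We use the perturbation $\tilde f=f+RER^\top/\|R\|^2$, with $E$ small and positive definite. At each point of $Z$, the differentials of such Rayleigh quotients span the cotangent space. By Sard's theorem, $E$ can be chosen so that all stationary points of $\tilde f|_Z$ are nondegenerate.

Factoring $E$ shows that $\tilde f$ is the cost function of a structure with $m$ additional unstructured columns. Thus $\tilde f=s^\top\Gamma^{-1}s$, where $\Gamma$ has order $n'=n+r+1$.

Choose an affine chart $\xi\in\mathbb R^{r-1}$ of the projective space of $\ker\ell$ that contains all the stationary points. They correspond to the stationary points of

$$
\Psi(\xi,y)=2y^\top s(\xi)-y^\top\Gamma(\xi)y,\qquad y\in\mathbb R^{n'}.
$$

The Hessian of $\tilde f$ is the Schur complement of the invertible block $-2\Gamma$ in the Hessian of $\Psi$. These solutions of $\nabla\Psi=0$ are therefore nonsingular, and hence isolated over $\mathbb C$.

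The system $\nabla\Psi=0$ has $n'$ equations of bidegree at most $(2,1)$ in $(\xi,y)$, and $r-1$ equations of bidegree at most $(1,2)$. By the multihomogeneous Bézout theorem [16], the number of its isolated solutions is at most the coefficient of $\alpha^{r-1}\beta^{n'}$ in $(2\alpha+\beta)^{n'}(\alpha+2\beta)^{r-1}$. This coefficient is

$$
\sum_i4^i\binom{n'}i\binom{r-1}i\le4^{r-1}\binom{n+2r}{r-1}.
$$

Each projective point gives two points of $Z$.

*Step 3: construction of the path.*

Choose a descent path from $R^0$ to a floor of $\Sigma$, and call it the plan. Follow it until it first meets $Z$, if it does. If the meeting point is not in a floor of $Z$, descend inside $Z$ to such a floor and choose a new plan from there. In either case we are now in a floor $C$ of $Z$. Move inside $C$ to the last point of the plan that lies in $C$, and resume the plan.

The rest of the plan avoids $C$. Since $f$ does not increase, it also avoids a neighborhood of $C$ in $Z$. If it meets $Z$ again, there is therefore a first time at which it does, and we repeat the procedure.

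No floor is used twice. A plan does not return to a floor that it has left, and a new plan starts strictly below all floors used earlier. The procedure thus ends at a local minimizer, and $\ell$ vanishes on at most one time interval for each floor of $Z$. Step 2 gives the bound. ∎

**Proof of Lemma 7.** Write $R=\hat u\cos\varphi+\hat w\sin\varphi$, with unit vectors $\hat u\in U$ and $\hat w\perp U$, and $0\le\varphi\le\pi/2$. On this great circle the penalty equals $\Lambda^2\sin^2\varphi$. Gradients of scale-invariant functions are orthogonal to $R$. Differentiating once and twice along the circle therefore gives

$$
\Lambda^2|\sin2\varphi|\le B+\theta,\qquad2\Lambda^2\cos2\varphi\ge-B-\theta.
$$

Thus $|\sin2\varphi|\le\frac14$ and $\cos2\varphi\ge-\frac18$, which forces $\varphi<\pi/4$. Hence

$$
\|w\|=\sin\varphi\le\sin2\varphi\le2B/\Lambda^2.
$$

In the directions of $U$, the gradient and the Hessian of $\Lambda^2\|w\|^2/(\|u\|^2+\|w\|^2)$ at $R$ have norm at most $6\Lambda^2\|w\|^2\le24B^2/\Lambda^2$. Moving from $R$ to $u$ changes the gradient and the Hessian of $g$ by at most $B\|w\|\le2B^2/\Lambda^2$. Since $\|u\|\le1$, the claim follows. ∎

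**Proof of Lemma 8.** Assume $\nu\ge2$. For $x\in\mathbb R^{2\nu}$, put $y_i=x_{2i-1}^2+x_{2i}^2$ and $\zeta_i=x_{2i-1}^2-x_{2i}^2$. Define

$$
P=A\sum_iy_i^2+\sum_{i<j}c_{ij}\zeta_i\zeta_j-\tfrac18\sum_i\zeta_i^2.
$$

Let $C=\nu+\sum c_{ij}$. Below, $O^*(\cdot)$ hides a fixed power of $C$ that does not depend on $A$. We take for $A$ a sufficiently large fixed power of $C$.

Let $x$ be a $(1/A)$-minimizer, normalized so that $\sum y_i=1$. Write $(x_{2i-1},x_{2i})=\sqrt{y_i}\,(\cos\varphi_i,\sin\varphi_i)$. Along any curve on the sphere through $x$ whose first two derivatives have norm at most one,

$$
|P'|\le1/A,\qquad P''\ge-2/A. \tag{opt}
$$

First, let $y_j$ be the largest of the $y$'s, and let $i\ne j$. Write $(\sqrt{y_i},\sqrt{y_j})=\sqrt Y(\cos\psi,\sin\psi)$, where $Y\ge1/\nu$ and $0\le\psi\le\pi/2$. Vary $\psi$, keeping the other quantities fixed. We have

$$
y_i^2+y_j^2=Y^2(3+\cos4\psi)/4,
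$$

and the terms of $P$ without $A$ have derivatives $O^*(1)$. By (opt), $|\sin4\psi|=O^*(1/A)$ and $\cos4\psi\le O^*(1/A)$. Hence $\psi=\pi/4+O^*(1/A)$. It follows that

$$
y_i=1/\nu+O^*(1/A)\quad\text{for all }i.
$$

Next, vary $\alpha=2\varphi_i$. Since $\zeta_i=y_i\cos\alpha$,

$$
P/y_i^2=\mathrm{const}+b\cos\alpha-\tfrac18\cos^2\alpha,\qquad b=\sum_jc_{ij}\zeta_j/y_i.
$$

Put $\beta=b-\frac14\cos\alpha$. By (opt), for some $\tau=O^*(1/A)$,

$$
|\beta\sin\alpha|\le\tau,\qquad\beta\cos\alpha+\tfrac14\sin^2\alpha\le\tau.
$$

Multiplying the second inequality by $|\sin\alpha|$ gives $|\sin\alpha|^3\le8\tau$. Hence $\zeta_i/y_i=\sigma_i+O^*(A^{-2/3})$ for all $i$, where $\sigma_i=\operatorname{sign}\zeta_i\in\{\pm1\}$.

The second inequality also gives $b\cos\alpha\le\frac14+\tau$. Therefore

$$
\sigma_i\sum_jc_{ij}\sigma_j\le\tfrac14+O^*(A^{-2/3})<1.
$$

The left-hand side is an integer, so it is nonpositive. Thus $\sigma$ solves the instance. ∎

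## References

[1] K. Usevich, I. Markovsky, Variable projection for affinely structured low-rank approximation in weighted 2-norms, J. Comput. Appl. Math. 272 (2014); arXiv:1211.3938.

[2] G. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973).

[3] N. Zvonarev, N. Golyandina, Image space projection for low-rank signal estimation: modified Gauss–Newton method, arXiv:1803.01419.

[4] N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011).

[5] G. Ottaviani, P.-J. Spaenlehauer, B. Sturmfels, Exact solutions in structured low-rank approximation, SIAM J. Matrix Anal. Appl. 35 (2014); arXiv:1311.2376.

[6] J. Gillard, K. Usevich, Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review, arXiv:2206.05103.

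[7] M. Gürbüzbalaban, M. L. Overton, On Nesterov's nonsmooth Chebyshev–Rosenbrock functions, Nonlinear Anal. 75 (2012).

[8] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, Optim. Methods Softw. 28 (2013).

[9] D. D'Acunto, K. Kurdyka, Bounds for gradient trajectories and geodesic diameter of real algebraic sets, Bull. London Math. Soc. 38 (2006).

[10] A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis, I. Panageas, The computational complexity of finding second-order stationary points, Proc. ICML (2024).

[11] A. A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, arXiv:2008.06148.

[12] A. A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. 20 (1991).

[13] K. Mahler, An application of Jensen's formula to polynomials, Mathematika 7 (1960).

[14] D. S. Johnson, C. H. Papadimitriou, M. Yannakakis, How easy is local search?, J. Comput. System Sci. 37 (1988).

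[15] M. Coste, An Introduction to O-minimal Geometry, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

[16] A. Morgan, A. Sommese, A homotopy for solving general polynomial systems that respects m-homogeneous structures, Appl. Math. Comput. 24 (1987).
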